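# How Tight Is the Optimal Perspective Relaxation? A Width Formula for Every Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Chen and Linderoth showed that the best perspective relaxation of $\ell_0$-penalized regression is a semidefinite program, and observed that it is often nearly exact. We determine its worst-case additive gap on every individual design, up to a polylogarithmic factor. Remove from the Gram matrix the diagonal of largest determinant that leaves a positive semidefinite remainder, and normalize the remainder by that diagonal. The gap is then given by the sum of the squared Kolmogorov widths of the remainder, each truncated at one. This sum can be estimated in polynomial time. The upper bound is attained by deterministic rounding from one minimax concave penalty, chosen without seeing the response. The lower bound shows that no adaptation of the penalty to the response does substantially better in the worst case. For sparse ridge regression, the method replaces the known rank bounds on the gap by a two-sided estimate.

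**Keywords** Sparse linear regression · perspective relaxation · semidefinite programming · integrality gap · Kolmogorov width

**Mathematics Subject Classification** 90C22, 90C11, 62J07, 41A46

## 1 Introduction

The subject of this paper is the variable selection problem

$$\zeta_{L0}:=\min_\beta\ \tfrac12\|X\beta-y\|^2+\lambda\|\beta\|_0, \tag{$L_0$}$$

with design $X\in\mathbb R^{n\times p}$, response $y\in\mathbb R^n$ and penalty $\lambda>0$. We assume that $Q:=X^TX$ is positive definite. A ridge term brings any design, including one with $p>n$, into this form.

A standard way to bound $(L_0)$ from below is to extract a diagonal matrix from $Q$ and convexify it together with the $\ell_0$ term. This is the perspective relaxation [10, 13], and the choice of the diagonal was studied in [11, 25]. Dong, Chen and Linderoth [7] identified this relaxation with regression under the minimax concave penalty (MCP) of Zhang [24]. They showed that it contains the relaxation of Pilanci, Wainwright and El Ghaoui [21], and that the best diagonal for a given response is found by a semidefinite program. Their experiments found small gaps, particularly for nearly diagonal $Q$, but they gave no bound on the gap.

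Later work showed that the optimal perspective formulation agrees with other semidefinite relaxations [14, 15], and developed stronger ones [2]. The guarantees closest to ours concern low-rank designs with a ridge term. Askari, d'Aspremont and El Ghaoui [1] bound the duality gap through the rank of the data, using the Shapley–Folkman theorem. Yi and Li [23] obtain sparsity bounds and approximation algorithms in the low-rank setting. Hardness results such as [19] concern the worst design in a class. To our knowledge, no earlier result decides whether the relaxation is tight on a *given* design.

We answer that question. Let $G_{SDP}$ be the largest gap between $(L_0)$ and the semidefinite relaxation over all responses, in units of $\lambda$. Let $G_\delta$ be the same quantity for the perspective relaxation with a fixed diagonal $\delta$. In Section 2 we define a diagonal $\delta^\circ$ and a number $W(X)\in[0,p]$, both depending only on $X$. Our main result, Theorem 4, is that for **every** design

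$$\frac{c\,W(X)}{\log^8\big(4p/\max\{1,W(X)\}\big)}\ \le\ G_{SDP}\ \le\ G_{\delta^\circ}\ \le\ 4\,W(X).$$

There is no assumption on conditioning or coherence. There is also no additive error term, so the estimate remains informative when the gap is far below the price of one variable. When $W(X)$ is proportional to $p$, the two sides agree up to a constant factor.

Section 3 proves the upper bound by a rounding algorithm. Section 4 develops a probabilistic lower bound and applies it to each fixed diagonal. The pattern of these two sections, a sum over scales against a bound at one scale, is borrowed from discrepancy theory [3, 6, 18, 20]. The main difficulty is that the semidefinite program chooses its diagonal *after* seeing the response, so a response that defeats one diagonal may be easy for another. Section 5 overcomes this. Section 6 gives examples and a prediction bound.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $\mathbf 1$ is the all-ones vector. The space $\mathbb R^F\subseteq\mathbb R^p$ consists of the vectors supported on $F$, and $A_{FF}$ is a principal submatrix. Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

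## 2 Perspective Relaxations and Kolmogorov Widths

### 2.1 The Relaxations and Their Gaps

The admissible diagonals form the compact convex set

$$\mathcal C:=\{\delta\in\mathbb R^p_+ : Q-\operatorname{diag}(\delta)\succeq0\}.$$

For $\delta\in\mathcal C$, the perspective relaxation in penalty form is

$$\zeta_{PR(\delta)}:=\min_b\ \tfrac12\|Xb-y\|^2+\lambda\sum_i\rho_{\delta_i}\!\left(\frac{b_i}{\sqrt{2\lambda}}\right),\qquad \rho_\nu(t):=1-\big(1-\sqrt\nu\,|t|\big)_+^2 .$$

The semidefinite relaxation is

$$\zeta_{SDP}:=\min_{b,z,B}\left\{\tfrac12\langle Q,B\rangle-y^TXb+\tfrac12\|y\|^2+\lambda\sum_iz_i\ :\ B\succeq bb^T,\ \begin{bmatrix}z_i&b_i\\ b_i&B_{ii}\end{bmatrix}\succeq0\ \ \forall i\right\}.$$

**Theorem 1** ([7], Theorem 1 and the proof of Theorem 4). *We have $\zeta_{SDP}=\max_{\delta\in\mathcal C}\zeta_{PR(\delta)}\le\zeta_{L0}$.*

Define

$$G_\delta:=\sup_y\frac{\zeta_{L0}-\zeta_{PR(\delta)}}{\lambda},\qquad G_{SDP}:=\sup_y\frac{\zeta_{L0}-\zeta_{SDP}}{\lambda}.$$

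Then $G_{SDP}\le G_\delta$ for all $\delta\in\mathcal C$.

We use two normalizations. First, rescaling $y$ and $\beta$ by $\sqrt{2\lambda}$ shows that the gaps do not depend on $\lambda$. In the proofs of Sections 3–5 we therefore use the objectives

$$\|X\beta-y\|^2+\|\beta\|_0\qquad\text{and}\qquad\|Xb-y\|^2+\sum_i\rho_{\delta_i}(b_i).$$

Second, if $\delta\in\mathcal C$ is positive, we may divide column $i$ by $\sqrt{\delta_i}$. This turns $\delta$ into $\mathbf 1$, rescales $\mathcal C$ coordinatewise, and preserves the optimal values.

### 2.2 The Width of a Design

For positive $\delta\in\mathcal C$, put $D=\operatorname{diag}(\delta)$ and

$$A_\delta:=D^{-1/2}QD^{-1/2}-I\succeq0 .$$

Let $a_1,\dots,a_p$ be vectors with Gram matrix $A_\delta$. Their Kolmogorov widths are

$$d_j:=\min_{\dim E\le j}\ \max_i\ \operatorname{dist}(a_i,E),$$

where $E$ ranges over linear subspaces. We define

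$$W_\delta:=\sum_{j=0}^{p-1}\min\{1,d_j^2\},\qquad \delta^\circ:=\arg\max_{\delta\in\mathcal C}\sum_i\log\delta_i,\qquad W(X):=W_{\delta^\circ}.$$

With $r(\eta):=\min\{j:d_j^2\le\eta\}$, we have $W_\delta=\int_0^1r(\eta)\,d\eta$. In particular $r(1)\le W_\delta$.

When $\delta$ is understood, write $A=A_\delta$ and $W=W_\delta$, and set

$$x:=\frac{p}{\max\{1,W\}}\ge1,\qquad \ell:=10\log(4x).$$

Since $\ell>13$, we have

$$\log(64\,\ell^2x)\le\ell. \tag{1}$$

The following lemma relates widths to principal submatrices.

**Lemma 1.**

1. *If $A_{FF}$ has $k$ eigenvalues that are at least $\sigma>0$, then $|F|\,d_j^2\ge(k-j)\sigma$ for every $j$. In particular, if $A_{FF}\succeq2\eta I$ with $\eta>0$, then $|F|\le2r(\eta)$.*
2. *If $W>0$, there are a nonempty set $F$ and $\eta\in(0,1/8]$ such that $W\le8\ell\eta|F|$ and at least $7|F|/8$ eigenvalues of $A_{FF}$ are at least $\eta$.*

*Proof.* In part 1, we have $\sum_{i\in F}a_ia_i^T\succeq\sigma\Pi$ for an orthogonal projection $\Pi$ of rank $k$. If $P$ projects onto a subspace attaining $d_j$, then

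$$|F|\,d_j^2\ge\Big\langle I-P,\sum_{i\in F}a_ia_i^T\Big\rangle\ge\sigma(k-j).$$

For the special case, take $k=|F|$, $\sigma=2\eta$ and $j=r(\eta)$.

For part 2, put $M=W/\ell$. Suppose that $\xi r(\xi)\le M$ for all $\xi\in(0,1]$. Being an integer, $r(\xi)$ then vanishes for $M<\xi\le1$. By (1),

$$W\le\int_0^{\min\{1,M\}}\min\{p,M/\xi\}\,d\xi=M\Big(1+\log\frac p{\max\{1,M\}}\Big)\le M\big(1+\log(\ell x)\big)<W,$$

a contradiction. Hence $\xi r(\xi)>W/\ell$ for some $\xi\in(0,1]$.

Choose $F$ to maximize $\xi^{-|F|}\det A_{FF}$, where the empty set has value 1. Adding an index cannot increase this value. Thus every $a_i$ lies within $\sqrt\xi$ of the span of $\{a_j:j\in F\}$, and $|F|\ge r(\xi)$. Deleting an index cannot increase the value either, so every diagonal entry of $A_{FF}^{-1}$ is at most $1/\xi$. Taking the trace shows that at most $|F|/8$ eigenvalues of $A_{FF}$ are below $\eta:=\xi/8$. ∎

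**Remark 1 (Computation).** Finding $\delta^\circ$ is a convex determinant maximization problem. Given $\delta$, local search for large volume, as in [12], estimates $W_\delta$ within an absolute factor.

Start from $F=\emptyset$, and add or delete one index whenever this doubles $\eta^{-|F|}\det A_{FF}$. By Hadamard's inequality there are at most $p\log_2(1+d_0^2/\eta)$ steps. At termination $r(2\eta)\le|F|$, and at least half of the eigenvalues of $A_{FF}$ are at least $\eta/4$. Lemma 1 then gives $|F|\le4r(\eta/16)$.

Now sum $\eta|F|$ over $\eta=1,\frac12,\frac14,\dots$, stopping once $\eta\le\min\{1,d_0^2\}/(4p)$. The sum lies between $cW$ and $CW$. Here $d_0^2=\max_iA_{ii}$, and $W=0$ if this number is zero.

## 3 Deterministic Rounding by Increasing Concavity

Fix a positive $\delta\in\mathcal C$ and normalize it to $\mathbf 1$, so that $Q=I+A$. For $\nu\ge1$ let

$$\Phi_\nu(\beta):=\|X\beta-y\|^2+\sum_i\rho_\nu(\beta_i),\qquad F_\nu(\beta):=\{i:0<\sqrt\nu\,|\beta_i|<1\}.$$

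We call the coordinates in $F_\nu(\beta)$ *fractional*. On all other coordinates the penalty equals the $\ell_0$ term.

The algorithm increases $\nu$ in steps, as in graduated nonconvexity [4]. At each step it removes fractional coordinates by moves in the style of Beck and Fiala [3].

> **Algorithm 1.** *Input:* a vector $b$, and data with $A\ne0$.
>
> 1. Set $\beta=b$. Let $J\ge0$ be the least integer with $p\,2^{-J}\le\min\{1,d_0^2\}$.
> 2. For $k=J,J-1,\dots,0$, set $\nu=1+2^{1-k}$. While $F=F_\nu(\beta)$ is nonempty and $Q_{FF}-\nu I$ is not positive definite:
>    - Find $0\ne u\in\mathbb R^F$ with $u^T(Q-\nu I)u\le0$.
>    - Take the maximal closed segment through $\beta$ in direction $u$ on which the coordinates in $F$ do not change sign and do not exceed $\nu^{-1/2}$ in magnitude.
>    - Move $\beta$ to an endpoint with the smaller value of $\Phi_\nu$.
> 3. Return $\beta$.

If $A=0$, we instead run the while loop once with $\nu=1$.

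**Theorem 2.** *For every positive $\delta\in\mathcal C$ and every response, Algorithm 1 started at a minimizer of the perspective relaxation returns a vector with*

$$\tfrac12\|X\beta-y\|^2+\lambda\|\beta\|_0\le\zeta_{PR(\delta)}+4\lambda W_\delta .$$

*It makes at most $p$ moves for each value of $\nu$. In particular, $G_\delta\le4W_\delta$.*

*Proof.* On each segment, $\Phi_\nu$ is quadratic with second derivative $2u^T(Q-\nu I)u\le0$. A move therefore does not increase $\Phi_\nu$, and it strictly shrinks $F_\nu(\beta)$. If $A=0$, no fractional coordinate remains and there is no loss.

Otherwise put $\eta_k=2^{-k}$. At the end of step $k$ we have $A_{FF}\succeq2\eta_kI$, so $|F|\le2r(\eta_k)$ by Lemma 1. Increasing $\nu$ changes the penalty only on fractional coordinates. With $s=\sqrt\nu|t|<1$,

$$\frac{\partial\rho_\nu(t)}{\partial\nu}=\frac{s(1-s)}{\nu}\le\frac14 .$$

Hence the initial increase from $\nu=1$ costs at most $p\eta_J/2\le W$, and the passage from step $k$ to step $k-1$ costs at most $\eta_kr(\eta_k)$. Replacing the final penalty by the $\ell_0$ term costs at most $2r(1)$.

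Since $r$ is nonincreasing, $\sum_{k\ge0}\eta_kr(\eta_k)\le2W$. The total loss is at most $W+2W+r(1)\le4W$. ∎

## 4 A Probabilistic Lower Bound

Following [7], we regard a relaxed solution $b$ as the mean of a random vector $\beta$. If the gap is small, then $b$ is the mean of a random vector whose true cost is close to the relaxed cost. We will choose the signs of $b$ so that no such random vector exists.

To control the diagonal selected by the semidefinite program, we say that $w\in[0,1]^p$ **supports** a positive $\delta\in\mathcal C$ if

$$\sum_iw_i\Big(\frac{\delta_i'}{\delta_i}-1\Big)\le0\qquad\text{for all }\delta'\in\mathcal C .$$

For example, $\mathbf 1$ supports $\delta^\circ$, by first-order optimality.

**Proposition 1.** *Suppose that $\delta=\mathbf 1\in\mathcal C$. Let $w\in[0,1]^p$ and $0<q\le1/4$, and define $z_i\in[0,1/2]$ by $z_i(1-z_i)=qw_i$. Assume either that $G_\delta<\Gamma$, or that $w$ supports $\delta$ and $G_{SDP}<\Gamma$.*

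*Then for every $b$ with $|b_i|=z_i$ for all $i$, there are a finitely supported random vector $\beta$ with mean $b$ and numbers $e_i\ge0$ such that*

$$\mathbf E\,(\beta-b)^TA(\beta-b)+\sum_ie_i<\Gamma,\qquad \max\{\mathbf P(\beta_i\ne0),\ \mathbf E|\beta_i|\}\le4qw_i+e_i .$$

*Proof.* Let $\varphi(\beta)=\beta^TQ\beta+\|\beta\|_0$. Let $\check\varphi(b)$ be the infimum of $\mathbf E\varphi(\beta)$ over finitely supported random vectors with mean $b$. This function is finite and convex, so it has a subgradient at $b$. As $X$ has full column rank, the subgradient can be written as $2X^Ty$. For this response,

$$\zeta_{L0}\ge\check\varphi(b)-2y^TXb+\|y\|^2,\qquad \zeta_{PR(\mathbf 1)}\le\|Xb-y\|^2+\sum_i\rho_1(b_i).$$

The function $\nu\mapsto\rho_\nu(b_i)$ is concave, and its derivative at $\nu=1$ is $z_i(1-z_i)=qw_i$. If $w$ supports $\mathbf 1$, it follows that $\mathbf 1$ maximizes $\sum_i\rho_{\delta'_i}(b_i)$ over $\delta'\in\mathcal C$. By Theorem 1, the upper bound above then holds for $\zeta_{SDP}$ as well.

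Under either assumption, some $\beta$ with mean $b$ therefore satisfies

$$\mathbf E\varphi(\beta)-b^TQb-\sum_i(2z_i-z_i^2)<\Gamma .$$

The left side equals $\mathbf E(\beta-b)^TA(\beta-b)+\sum_ie_i$, where

$$e_i:=\mathbf E\big(\beta_i^2+1_{\beta_i\ne0}\big)-2z_i .$$

We have $\beta_i^2+1_{\beta_i\ne0}\ge2|\beta_i|$ and $\mathbf E|\beta_i|\ge z_i$, so $e_i\ge0$. Both $\mathbf P(\beta_i\ne0)$ and $\mathbf E|\beta_i|$ are at most $2z_i+e_i$, and $z_i\le2qw_i$. ∎

In the next lemma, signs are varied on a set $F$. Condition (a) says that the resulting error can be cancelled by other coordinates only at the prices $\kappa_j$. Conditions (b) and (c) say that those coordinates are active too rarely to cancel it. The square on $w_j$ in (b) is essential in Section 5.

**Lemma 2.** *Put $c_0=10^{-12}$. Let $\delta\in\mathcal C$ be positive and let $w\in[0,1]^p$. Let $F,H$ be disjoint index sets with $w=1$ on $F$. Let $\Pi$ be the orthogonal projection onto a subspace of $\mathbb R^F$ of dimension $m\ge1$.*

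*Suppose that $\eta\in(0,1]$, $K\ge1$, $L\ge\log(4p/m)$, and a vector $\kappa\ge0$ vanishing on $F$ satisfy*

$$\text{(a)}\ \ \eta\Pi\preceq A_\delta+\operatorname{diag}(\kappa),\qquad \text{(b)}\ \ \sum_{j\notin H}w_j^2\kappa_j\le\frac{c_0\eta m}{L},\qquad \text{(c)}\ \ \sum_{j\in F\cup H}w_j\le Km .$$

*Then $G_\delta\ge\Gamma:=c_0\eta m/(KL)^2$. If $w$ supports $\delta$, then also $G_{SDP}\ge\Gamma$.*

*Proof.* Normalize $\delta=\mathbf 1$ and suppose that the gap in question is below $\Gamma$. Put $c_1=10^{-4}$ and $q=c_1/(KL)$.

*Reduction to $m$ dimensions.* Write $\Pi=UU^T$, where $U$ has $m$ orthonormal columns. By (a), the linear map

$$\big(A^{1/2}v,\ \operatorname{diag}(\kappa)^{1/2}v\big)\mapsto\sqrt\eta\,U^Tv$$

is well defined and is a contraction. Extend it by zero on the orthogonal complement of its domain. This gives matrices $M_1,M_2$ of norm at most one with

$$\sqrt\eta\,U^T=M_1A^{1/2}+M_2\operatorname{diag}(\kappa)^{1/2},$$

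which is Douglas's factorization [8]. Let $T=M_1A^{1/2}/\sqrt\eta$, with columns $T_j$. Then $\eta\|Tv\|^2\le v^TAv$ for all $v$, and $T$ agrees with $U^T$ on $\mathbb R^F$.

For $j\notin F$, the column $T_j$ is $-\sqrt{\kappa_j/\eta}$ times column $j$ of $M_2$. The squared Frobenius norm of $M_2$ is at most $m$. Cauchy–Schwarz and (b) give

$$\sum_{j\notin F\cup H}w_j\|T_j\|\le m\sqrt{c_0/L}. \tag{2}$$

Let $\Lambda=\{j\notin F\cup H:\|T_j\|\le1\}$. By (c) and (2), we have $\sum_{j\notin\Lambda}w_j\le2Km$.

*A cheap vector for each choice of signs.* Define $z$ as in Proposition 1. On $F$ its entries have a common value $\bar z\ge q$. For $\varepsilon\in\{\pm1\}^F$, let $b^\varepsilon$ equal $\bar z\varepsilon$ on $F$ and $z$ elsewhere. Proposition 1 supplies a random vector $\beta$ with

$$\begin{aligned}
\mathbf E\,\#\{j\notin\Lambda:\beta_j\ne0\}&\le8qKm+\Gamma\le9c_1m/L,\\
\mathbf E\sum_{j\in\Lambda}\|T_j\|\,|\beta_j|&\le4qm\sqrt{c_0/L}+\Gamma\le5qm\sqrt{c_0/L},\\
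\mathbf E\,\|T(\beta-b^\varepsilon)\|^2&\le\Gamma/\eta=10^{-4}q^2m .
\end{aligned}$$

By Markov's inequality, some realization $\beta^\varepsilon$ satisfies all three bounds with an additional factor of 4.

Put $g=U^T\varepsilon$, so that $T(b^\varepsilon-b^{-\varepsilon})=2\bar zg$. Comparing $\beta^\varepsilon$ with $\beta^{-\varepsilon}$ gives $2\bar zg=u_1+u_2+u_3$, where

- $u_1$ lies in the span of at most $72c_1m/L$ columns of $T$;
- $u_2=\sum_j\alpha_jT_j$ with $\sum_j|\alpha_j|\,\|T_j\|\le R:=40qm\sqrt{c_0/L}$;
- $\|u_3\|\le0.04\,q\sqrt m$.

We sparsify $u_2$ by Maurey's sampling argument [22]. The vector $u_2/R$ is a convex combination of zero and the unit vectors $\pm T_j/\|T_j\|$. Averaging $k$ independent samples shows that $u_2$ lies within $R/\sqrt k$ of the span of $k$ columns. Hence, for any real $s>0$, it lies within $R\sqrt{2/s}$ of the span of at most $s$ columns. For $s<1$ this just uses $\|u_2\|\le R$.

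With $s=c_1m/L$, this error is below $0.01\,q\sqrt m$. Let $P_S$ be the projection onto the span of $\{T_j:j\in S\}$, and put $s_0=m/(100L)\ge73c_1m/L$. We have shown that, for every $\varepsilon$,

$$\|g\|^2\le\max_{|S|\le s_0}\|P_Sg\|^2+\frac m{1600}. \tag{3}$$

*Averaging over the signs.* Let $\varepsilon$ be uniform. Then $\mathbf E\|g\|^2=m$, and $\mathbf Ee^{\langle h,g\rangle}\le e^{\|h\|^2/2}$ for all $h$. Averaging the latter inequality over a centered Gaussian $h$ with covariance $P_S/2$ gives

$$\mathbf E\exp\big(\|P_Sg\|^2/4\big)\le2^{|S|/2}. \tag{4}$$

There are at most $(ep/s_0)^{s_0}$ sets of size at most $s_0$. By Jensen's inequality,

$$\mathbf E\max_{|S|\le s_0}\|P_Sg\|^2\le4s_0\log\frac{4p}{s_0}\le\frac{4m}{100L}\big(L+\log(100L)\big)<\frac m2 .$$

This contradicts (3). ∎

**Remark 2.** Suppose that $A_{FF}$ has $m$ eigenvalues that are at least $2\eta$, and that $H$ is the complement of $F$. Let $\Pi$ project onto the corresponding eigenvectors. Then

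$$2\eta\,v^T\Pi v\le v_F^TA_{FF}v_F\le2v^TAv+2\|A\|\,\|v_H\|^2 .$$

Thus (a) and (b) hold with $\kappa_j=\|A\|$ on $H$.

This already determines the gap of every fixed perspective relaxation with a positive diagonal.

**Theorem 3.** *For every positive $\delta\in\mathcal C$,*

$$\frac{c\,W_\delta}{\log^3\big(4p/\max\{1,W_\delta\}\big)}\le G_\delta\le4W_\delta .$$

*Proof.* The upper bound is Theorem 2. For the lower bound, assume $W>0$ and take $F,\eta$ from part 2 of Lemma 1. Let $w$ be the indicator vector of $F$. Apply Lemma 2 and Remark 2 with level $\eta/2$, rank $m\ge7|F|/8$, $K=2$ and $L=\ell$. The requirement on $L$ follows from (1), because $|F|\ge\max\{1,W\}/\ell$. We obtain $G_\delta\ge c\eta|F|/\ell^2\ge cW/\ell^3$. ∎

## 5 The Gap of the Semidefinite Relaxation

The weights used for Theorem 3 need not support $\delta$. The weights $\mathbf 1$ do support $\delta^\circ$, but they may activate too many coordinates outside $F$.

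We therefore lower the weights outside $F$ and follow the optimal diagonal. If it absorbs almost all of $A_{FF}$, then $F$ is only weakly coupled to the other coordinates, and Lemma 2 applies at $\delta^\circ$. Otherwise we keep lowering the weights. Either two consecutive diagonals supply the inequality (a), or the outside weights become negligible. Two preliminary lemmas are needed.

**Lemma 3.** *Let $\omega\in(0,1]^p$ and $u\in(0,\infty]^p$. Let $\delta$ maximize $\sum_i\omega_i\log\delta_i$ over $\{\delta\in\mathcal C:\delta\le u\}$. Then $\delta$ is positive. It is supported by some $w$ with $0\le w\le\omega$, and with $w_i=\omega_i$ whenever $\delta_i<u_i$.*

*Proof.* Small positive multiples of $\mathbf 1$ are strictly feasible. Thus $\delta$ is positive, and the optimality conditions give $\omega_i/\delta_i=v_i+\mu_i$. Here $v$ is an outer normal to $\mathcal C$ at $\delta$, and $\mu\ge0$ vanishes where $\delta_i<u_i$. Each coordinate of $\delta$ can be decreased within $\mathcal C$, so $v\ge0$. Take $w_i=\delta_iv_i$. ∎

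**Lemma 4.** *Normalize $\delta^\circ=\mathbf 1$, and let $A,r,W,x,\ell$ refer to $\delta^\circ$. Then every positive $\delta\in\mathcal C$ satisfies $\sum_j(\log\delta_j)_+\le\ell W$.*

*Proof.* Since $A\succeq\operatorname{diag}(\delta-\mathbf 1)$, Lemma 1 gives $\#\{j:\delta_j\ge1+2\eta\}\le2r(\eta)$. Integrating over $\eta\in(0,1)$,

$$\sum_j\min\{(\delta_j-1)_+,2\}\le4W .$$

This bounds the contribution of the coordinates with $\delta_j\le3$.

Let $k\le2r(1)\le2W$ be the number of the remaining coordinates. If $k\ge1$, then $W\ge r(1)\ge1$. Since $\mathbf 1$ supports $\delta^\circ$, we have $\sum_j\delta_j\le p$. By Jensen's inequality, these coordinates contribute at most

$$k\log(p/k)=k\log x+k\log(W/k)\le2W\log x+W .$$

The total is at most $(5+2\log x)W\le\ell W$. ∎

**Theorem 4.** *For every design $X$ of full column rank,*

$$\frac{c\,W(X)}{\log^8\big(4p/\max\{1,W(X)\}\big)}\le G_{SDP}\le G_{\delta^\circ}\le4W(X).$$

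*Proof.* Only the first inequality remains. Normalize $\delta^\circ=\mathbf 1$, let $A,W,x,\ell$ refer to $\delta^\circ$, and assume $W>0$.

Take $F,\eta$ from part 2 of Lemma 1, and put $f=|F|$. There is a subspace $V_0\subseteq\mathbb R^F$ of dimension at least $7f/8$ such that

$$u^TAu\ge\eta\|u\|^2\quad(u\in V_0),\qquad W\le8\ell\eta f. \tag{5}$$

Set

$$N=\lceil\log_2(2\ell)\rceil,\qquad \tau=\frac{c_0}{16N\ell},\qquad t_k=\tau\,2^{-2^k},\qquad \theta=\frac{c_0t_0}{192\,\ell^3},\qquad \eta_1=\frac{\theta\eta}2 .$$

Then $t_k^2/t_{k+1}=\tau$ and $N\le\ell$. Moreover $f/p\ge1/(\ell x)$, so (1) gives $t_N\le e^{-\ell}\le f/p$. Every application of Lemma 2 below has $m\ge f/(16N)$. By (1), we may therefore always take $L=\ell$.

Let $w^0$ equal 1 on $F$ and $t_0$ elsewhere. Let $\delta^0$ maximize $\sum_iw_i^0\log\delta_i$ over $\mathcal C$. Then $w^0$ supports $\delta^0$.

The maximum is nonnegative because $\mathbf 1\in\mathcal C$. Lemma 4 and (5) give

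$$\sum_j(1-\delta_j^0)_+\le\sum_j(-\log\delta_j^0)_+\le\frac1{t_0}\sum_j(\log\delta_j^0)_+\le\frac{8\ell^2\eta f}{t_0}. \tag{6}$$

Write $D^0=\operatorname{diag}(\delta^0)$. We distinguish two cases.

**Case 1: at most $f/8$ eigenvalues of $(A_{\delta^0})_{FF}$ exceed $\eta_1$.**

Put $S=D^0-I$, so that $A-S=Q-D^0\succeq0$. Let $S_-$ be the diagonal matrix with entries $(1-\delta_j^0)_+$.

On a subspace $V_1\subseteq\mathbb R^F$ of dimension at least $7f/8$,

$$u^T(A-S)u\le\eta_1u^TD^0u\le\eta_1u^TQu .$$

On $V_0$ we have $u^TQu\le(2/\eta)u^TAu$. Consequently,

$$u^T(A-S)u\le\theta\,u^TAu\qquad(u\in V_0\cap V_1). \tag{7}$$

Since $\theta\le1/2$, the diagonal form $S$ is positive definite on $V_0\cap V_1$, whose dimension is at least $3f/4$. The set $F'=\{i\in F:S_{ii}>0\}$ thus has at least $3f/4$ elements. The space $V_0\cap V_1\cap\mathbb R^{F'}$ has dimension $m\ge f/2$.

Choose a basis matrix $Y$ of this space with $Y^TAY=I$. By (5) and (7),

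$$\|Y\|\le\eta^{-1/2},\qquad Y^T(A-S)Y\preceq\theta I,\qquad Y^TSY\succeq\tfrac12I .$$

For a unit vector $a$ we have $\|SYa\|\,\|Ya\|\ge1/2$. Hence all singular values of $SY$ are at least $\sqrt\eta/2$.

Let $\Pi$ project onto the range of $SY$, which lies in $\mathbb R^{F'}$. Apply Cauchy–Schwarz to the positive semidefinite forms $A$ and $A-S$. For every $v$,

$$\begin{aligned}
\frac\eta4\,v^T\Pi v\le\|Y^TSv\|^2&\le2\|Y^TAv\|^2+2\|Y^T(A-S)v\|^2\\
&\le2v^TAv+2\theta\,v^T(A-S)v\\
&\le3v^T(A+\theta S_-)v .
\end{aligned}$$

Thus $(\eta/12)\Pi\preceq A+\theta S_-$, and $S_-$ vanishes on $F'$. By (6) and the choice of $\theta$,

$$\theta\operatorname{tr}S_-\le\frac{c_0\eta f}{24\ell}\le\frac{c_0(\eta/12)m}{\ell}.$$

Lemma 2 now applies at $\delta^\circ$, with weights $\mathbf 1$, set $F'$, $H=\emptyset$ and $K=2$. It gives $G_{SDP}\ge c\eta f/\ell^2$.

**Case 2: more than $f/8$ eigenvalues of $(A_{\delta^0})_{FF}$ exceed $\eta_1$.**

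There is a subspace $V_2\subseteq\mathbb R^F$ of dimension greater than $f/8$ such that

$$u^TQu\ge(1+\eta_1)\,u^TD^0u\qquad(u\in V_2). \tag{8}$$

Put $\gamma=\eta_1/(4N)$. For $k=0,\dots,N-1$, let $\delta^{k+1}$ maximize

$$\sum_{i\in F}\log\delta_i+t_{k+1}\sum_{j\notin F}\log\delta_j$$

over $\delta\in\mathcal C$, subject to $\delta_i\le e^\gamma\delta_i^k$ for $i\in F$ and $\delta_j\le\delta_j^k$ for $j\notin F$. Define

$$F_0=F,\qquad F_{k+1}=\{i\in F:\delta_i^{k+1}<e^\gamma\delta_i^k\}.$$

By Lemma 3, each $\delta^k$ is supported by some $w^k\in[0,1]^p$ that equals 1 on $F_k$ and is at most $t_k$ outside $F$.

The point $\delta^k$ is feasible in the problem defining $\delta^{k+1}$. Comparing the two objective values gives

$$\sum_{j\notin F}\Big(1-\frac{\delta_j^{k+1}}{\delta_j^k}\Big)\le\sum_{j\notin F}\log\frac{\delta_j^k}{\delta_j^{k+1}}\le\frac{\gamma f}{t_{k+1}}. \tag{9}$$

*Case 2a: for some $k<N$, the set $F'=F_k\setminus F_{k+1}$ has $m\ge f/(16N)$ elements.*

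Let $\Pi$ project onto $\mathbb R^{F'}$, and put $\kappa_j=(1-\delta_j^{k+1}/\delta_j^k)_+$. On $F'$ we have $\delta_i^{k+1}=e^\gamma\delta_i^k$, so $\kappa$ vanishes there. Since $\delta^{k+1}\in\mathcal C$,

$$A_{\delta^k}\succeq\operatorname{diag}\Big(\frac{\delta_j^{k+1}}{\delta_j^k}-1\Big)\succeq\gamma\Pi-\operatorname{diag}(\kappa).$$

Take $H=F\setminus F'$. By (9),

$$\sum_{j\notin H}(w_j^k)^2\kappa_j\le\frac{t_k^2\,\gamma f}{t_{k+1}}=\tau\gamma f\le\frac{c_0\gamma m}\ell .$$

Lemma 2 applies to $(\delta^k,w^k)$ and $F'$, with $K=16N$. It gives $G_{SDP}\ge c\gamma f/(N^3\ell^2)$.

*Case 2b: there is no such $k$.*

The set $F\setminus F_N$ is covered by the sets $F_k\setminus F_{k+1}$, so it has fewer than $f/16$ elements. Hence $V_2\cap\mathbb R^{F_N}$ has dimension $m\ge f/16$.

On $F$ we have $\delta^N\le e^{\eta_1/4}\delta^0$, and $(1+\eta_1)e^{-\eta_1/4}\ge1+\eta_1/2$. By (8), the principal submatrix of $A_{\delta^N}$ on $F_N$ has $m$ eigenvalues that are at least $\eta_1/2$. Furthermore,

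$$\sum_jw_j^N\le f+p\,t_N\le2f\le32m .$$

Apply Lemma 2 and Remark 2 to $(\delta^N,w^N)$ and $F_N$, with $K=32$. This gives $G_{SDP}\ge c\eta_1f/\ell^2$.

In all cases $G_{SDP}\ge c\,\theta\eta f/(N^4\ell^2)$. Since $\theta\ge c/(N\ell^4)$ and $N\le C\log\ell$, inequality (5) yields

$$G_{SDP}\ge\frac{cW}{N^5\ell^7}\ge\frac{cW}{\ell^8}.\qquad∎$$

**Remark 3 (Regularization and relaxation).** Theorem 4 implies that

$$G_{\delta^\circ}\le C\log^8(4p)\,G_{SDP}$$

on every design. The left side belongs to one fixed MCP, that is, to a second-order cone relaxation. Its diagonal is computed once and serves for all responses and all values of $\lambda$. The semidefinite program may be much tighter on particular responses, but it improves the worst case by at most a polylogarithmic factor.

**Remark 4 (Factor structure is necessary).** For every integer $j\ge W(X)$, monotonicity of the widths gives $d_j^2\le W(X)/(j+1)$. Project the vectors $a_i$ onto an optimal subspace. With $D=\operatorname{diag}(\delta^\circ)$ we obtain

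$$Q=D^{1/2}(I+B_j+E_j)D^{1/2},\qquad \operatorname{rank}B_j\le j,\qquad \max_i(E_j)_{ii}\le\frac{C\log^8(4p)\,G_{SDP}}{j+1},$$

where $B_j,E_j\succeq0$. A design on which the relaxation is uniformly tight must therefore be an approximate factor model.

## 6 Examples and Consequences

**Sparse ridge regression.** Let $X$ be arbitrary, and add $\frac\mu2\|\beta\|^2$ to $(L_0)$. This appends the rows $\sqrt\mu\,I$ to $X$. By [7, Remark 2], the choice $\delta=\mu\mathbf 1$ gives the relaxation of [21]. Here $A_\delta=X^TX/\mu$. If $d_j(X)$ denotes the Kolmogorov widths of the columns of $X$, then

$$W_{\mu\mathbf 1}=\sum_j\min\Big\{1,\frac{d_j(X)^2}\mu\Big\}\le\min\Big\{\operatorname{rank}X,\ \ 2\operatorname{tr}\big[X^TX(X^TX+\mu I)^{-1}\big]\Big\}.$$

The inequality holds because $d_j(X)$ is at most the $(j+1)$st singular value of $X$. Theorem 2 thus recovers a bound of the rank type in [1], up to a constant. It also bounds the gap by the effective degrees of freedom of ridge regression, which can be far smaller than the rank.

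By Theorem 3, the width sum is the correct answer up to logarithms. In that lower bound the response of the augmented design is arbitrary. Equivalently, the ridge term may be centered at any vector.

**The condition number does not determine the gap.** For the equicorrelated matrix $Q=(1-\alpha)I+\alpha\mathbf 1\mathbf 1^T$ with $0<\alpha<1$, take $\delta=(1-\alpha)\mathbf 1$. Then $A_\delta$ has rank one, and

$$G_{SDP}\le4\min\{1,\alpha/(1-\alpha)\},$$

however large the condition number is.

In contrast, $Q=I-\mathbf 1\mathbf 1^T/(2p)$ has condition number 2 for $p\ge2$. By symmetry $\delta^\circ=\frac12\mathbf 1$, so $A=I-\mathbf 1\mathbf 1^T/p$. Lemma 1 gives $W(X)\ge(p-1)/2$. By Theorem 4, $G_{SDP}$ is of order $p$.

**Gaussian designs.** Let $X$ have independent standard normal entries, with $n\ge p$. With probability tending to one as $p\to\infty$,

$$\frac{c\,p^{3/2}}{\sqrt n\,\log^8(4n/p)}\le G_{SDP}\le\frac{C\,p^{3/2}}{\sqrt n}.$$

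To see this, recall that the singular values of an $a\times b$ standard Gaussian matrix, with $a\ge b$, lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$ [5]. For $\delta=\lambda_{\min}(Q)\mathbf 1$ this gives $\min\{1,d_0^2\}\le C\sqrt{p/n}$, and the upper bound follows.

For the lower bound, split $X=[X_1\ X_2]$, where $X_1$ has $k=\lfloor p/4\rfloor$ columns. Conditionally on $X_1$, the matrix $X_1^TX_2$ is $(X_1^TX_1)^{1/2}$ times a standard Gaussian matrix. Its $k$ singular values are therefore at least $c\sqrt{np}$ with high probability. Also $\delta_i^\circ\le Q_{ii}\le2n$ for all $i$, with high probability.

The corresponding block of $A$, and hence $A$ itself, then has $k$ singular values that are at least $c\sqrt{p/n}$. Lemma 1 gives $W(X)\ge cp\sqrt{p/n}$, and Theorem 4 applies.

**Prediction.** Dong, Chen and Linderoth [7] list prediction accuracy as a topic for further study. Theorem 2 transfers the usual risk bound for $\ell_0$ selection [9] to an efficiently computable estimator. Kelner, Koehler, Meka and Rohatgi [16] obtained related guarantees for a rescaled lasso under latent factor structure; see also [17].

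**Corollary 1.** *Let $y=X\beta^*+\sigma g$ with $g\sim\mathcal N(0,I)$, and let $\lambda\ge4\sigma^2\log(4p)$. The output $\hat\beta$ of Theorem 2 with $\delta=\delta^\circ$ satisfies*

$$\mathbf E\|X(\hat\beta-\beta^*)\|^2\le8\lambda\|\beta^*\|_0+16\lambda W(X)+6\sigma^2 .$$

*Proof.* Put $v=\hat\beta-\beta^*$. By Theorem 2,

$$\tfrac12\|Xv\|^2\le\sigma g^TXv+\lambda\|\beta^*\|_0-\lambda\|\hat\beta\|_0+4\lambda W(X).$$

Let $P_S$ now project onto the span of the columns of $X$ indexed by $S$, and define

$$Z=\max_S\big(\|P_Sg\|^2-4|S|\log(4p)\big).$$

Taking $S$ to be the support of $v$ gives

$$\sigma g^TXv\le\tfrac14\|Xv\|^2+\sigma^2Z+\lambda\big(\|\beta^*\|_0+\|\hat\beta\|_0\big).$$

Inequality (4) holds for Gaussian $g$, so $\mathbf Ee^{Z/4}\le(1+\sqrt2/(4p))^p$. Hence $\mathbf EZ\le\sqrt2$. Combining the two displayed inequalities and taking expectations completes the proof. ∎

## 7 Conclusions

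On every design, the worst-case gap of the optimal perspective relaxation equals a truncated sum of squared Kolmogorov widths, up to a polylogarithmic factor. The sum can be estimated before any response is observed. The upper bound is achieved by one fixed MCP followed by deterministic rounding. Approximate factor structure is both sufficient and necessary for a uniformly small gap.

We have not optimized the constants or the logarithmic exponents in the lower bounds, and at small $p$ only the upper bound is numerically useful. The lower bounds concern the worst response and these particular relaxations. They do not rule out better results from the stronger formulations of [2, 14]. Finding the best logarithmic exponent, and an analogous formula for those formulations, remain open.
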